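# Auditing Approximate Information States: Sharp Sample Complexity from Trajectories and from Saved States

Claude

*Autonomous unpublished manuscript*

***Abstract*— The log-loss of a learned information state for a partially observed Markov decision process (POMDP) consists of noise, which no predictor can remove, and an avoidable excess. We determine how much simulation is needed to separate the two. Consider a finite-horizon POMDP with $n$ hidden states and fixed finite action and output alphabets, a given policy, and a given predictor whose probabilities are bounded away from zero. For fixed $\varepsilon\in(0,1)$, locating the avoidable fraction of the on-policy loss in an interval of length $\varepsilon$ takes $\tilde\Theta(n^{2-\varepsilon})$ episodes in the worst case. If the simulator can save and restore its hidden state, the cost is $\tilde\Theta(n^{1-\varepsilon})$. The upper bounds hold for every horizon and use no mixing or observability condition. The second extends to continuous state spaces whose transition laws are dominated by a measure of mass $n$. We also bound the cost of measuring how much one decision of a policy would gain from the full history.**

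## I. Introduction

In a POMDP with horizon $H$, an agent chooses an action $u_t\in\mathcal U$ at each time $t=1,\dots,H$. The environment then draws

$$(s_{t+1},y_t)\sim P_t(\cdot\mid s_t,u_t).$$

The state $s_t$ is hidden, and the output $y_t\in\mathcal Y$ contains the observation and the reward. We take $s_1$ to be fixed, since a random initial state can be absorbed into $P_1$. A policy $\pi$ may be randomized and may depend on the whole history $h_t=(u_j,y_j)_{j<t}$.

In practice the history is replaced by a recursively computed summary $\mathcal I_t$. If the summary predicts the next output almost as well as the history does, it is an *approximate information state* (AIS), and planning with it is nearly optimal [2]. Finite windows support near-optimal control under filter stability [3], and they predict well on average in any finite hidden Markov model [4]. Bhatt, Mao, Koppel and Başar [1] learn the summary by fitting an echo state network and a conditional density under log-loss.

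The authors of [1] ask whether the quality of a given construction can be quantified, since guarantees for policy search otherwise rest on conditions that nobody has checked. Their error bound contains the minimum risk of the network class. That risk may be large because the system is noisy or because the network forgets something, and the value of the loss does not say which. One needs the risk of the best predictor with access to the full history, which is the entropy of a hidden Markov process.

One way to find this entropy is to learn the optimal predictor, at a cost governed by the roughly $n^2$ parameters of the model [5]. Sharp results on entropy estimation are available when nothing is hidden. For independent samples from $n$ symbols and sufficiently large entropy, locating the entropy between some $\beta U$ and $U$ takes $n^{\beta+o(1)}$ samples [6], [7]. Constant additive accuracy takes order $n/\log n$ samples (see [8]), and order $n^2/\log n$ for an observed, suitably mixing Markov chain [9].

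For hidden models, conditional particle filters [10] give one-sided estimates of likelihoods and entropies [11], [12]. The usual analyses of their accuracy over long horizons rely on mixing conditions; see, e.g., [13]. Other verification methods use repeated labels for one input [14] or conditional resets at a net of anchor points [15], or select among candidate belief samplers [16]. Stronger simulators have also been used for learning [17]–[19]. We know of no earlier sharp bound for auditing an information state.

**Main Contributions.** The alphabets are fixed and finite, and losses are averaged under a given policy. The notation $\tilde\Theta$ hides powers of $\log n$.

1) We prove that an audit of width $\varepsilon$ costs $\tilde\Theta(n^{2-\varepsilon})$ episodes from trajectories and $\tilde\Theta(n^{1-\varepsilon})$ with saved states (Theorem 4). The accuracy thus enters the *exponent*, and saving states gains a factor of $n$. Displaying the hidden states would improve neither rate.

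2) We prove two inequalities for general hidden Markov systems. About $n^\beta$ sampled transitions per state and action, together with a uniform jump, preserve the negative log-likelihood of any string up to a factor $1/\beta$, in expectation (Theorem 2). A conditional particle filter with about $n^\beta$ particles recovers a fraction $\beta$ of the entropy (Theorem 3). Both hold up to a vanishing error per step, without mixing.

3) With saved states, the value of the full history for one decision of a policy can be estimated to fixed accuracy at cost $O(Hn)$. The dependence on $n$ is optimal up to logarithms, while trajectories require nearly $n^2$ episodes (Theorem 1).

## II. Approximate Information States

Logarithms are natural, and $Y=|\mathcal Y|\ge2$. We write $P(y\|u)$ for the probability that the action sequence $u$ produces the output sequence $y$.

We are given a policy $\pi$, an embedding $\mathcal I_t=F_t(h_t)$, and a predictor $f_t(y\mid\mathcal I_t,u_t)$. The embedding may be an echo state network or any other map.

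**Definition 1** *(Insufficiency).* The risk, the Bayes risk and the insufficiency are

$$\mathcal L=-\frac1H\sum_t\mathbb E_\pi\log f_t(y_t\mid\mathcal I_t,u_t),\qquad \mathcal L^\star=-\frac1H\mathbb E_\pi\log P(y\|u),\qquad \rho=1-\frac{\mathcal L^\star}{\mathcal L}.$$

By the chain rule,

$$\rho\mathcal L=\frac1H\sum_t\mathbb E_\pi\,\mathrm{KL}\big(\mathbb P(y_t\in\cdot\mid h_t,u_t)\,\big\|\,f_t(\cdot\mid\mathcal I_t,u_t)\big).$$

Pinsker's inequality bounds the average total variation error of the predictor by $\sqrt{\rho\mathcal L/2}$. The same bound holds for its error in the mean of a $[0,1]$-valued reward. These are the averaged forms of the two AIS conditions. Their uniform forms cannot be verified by forward simulation, because a history may have arbitrarily small probability.

**Assumption 1.** Every predicted probability is at least a constant $\xi>0$.

A similar lower bound is assumed in [1]. Each one-step loss then lies in $[\xi,\log(1/\xi)]$.

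**Assumption 2.** The state space is standard Borel. For each $t$ there is a measure $\lambda_t$ of mass at most $n$ such that $P_t(E\times\mathcal Y\mid s,u)\le\lambda_t(E)$ for all $s$, $u$ and measurable $E$.

Only $n$ needs to be known. Every $n$-state POMDP satisfies Assumption 2 with counting measure. So does $s_{t+1}=\phi(s_t,u_t)+\mathcal N(0,\sigma^2I_d)$ for any measurable $\phi$ with values in $[-R,R]^d$, with $n=\lceil(1+2R/(\sigma\sqrt{2\pi}))^d\rceil$.

### A. Access to the Simulator

With *trajectory access*, one observes independent episodes under $\pi$.

With *saved-state access*, one starts with a checkpoint of $s_1$. Applying an action to any stored checkpoint returns an output and a checkpoint of the next state, using fresh randomness. Checkpoints may be reused but cannot be inspected or compared.

In both cases the *cost* is the maximum number of simulator steps divided by $H$, so that one episode has cost one.

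**Definition 2** *(Audit).* An audit of width $\varepsilon$ returns an interval of length at most $\varepsilon$ that contains $\rho$ with probability at least $2/3$. We write $N_{\rm traj}(n,\varepsilon)$ and $N_{\rm save}(n,\varepsilon)$ for the least cost at which this can be done for every unknown POMDP with at most $n$ states, and every given $H$, $\pi$, $F$ and $f$ satisfying Assumption 1.

**Remark**: *The generative model of [1] returns several one-step outputs per query. If they are independent draws given the history, their empirical entropy estimates $\mathcal L^\star$ at a cost independent of $n$; compare [14]. Such a simulator must sample from the exact predictive law. One that merely restores its hidden state draws from $P_t(\cdot\mid s_t,u_t)$ instead. Sec. V shows that one-step outputs of this second kind do not improve on the trajectory rate.*

### B. Sparse Maximum Likelihood

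For an integer $K$ and $\theta\in(0,1/2]$, a *sparse model* assigns to each $(t,s,u)$ a list of $K$ pairs $(s',y)$. If $\hat P_t(\cdot\mid s,u)$ is the empirical law of this list, the model's kernel is

$$Q_t(s',y\mid s,u)=(1-\theta)\hat P_t(s',y\mid s,u)+\frac{\theta}{nY}.\tag{1}$$

The class $\mathcal Q$ of these models has at most $(nY)^{Hn|\mathcal U|K}$ members.

> **Algorithm 1** Sparse Maximum Likelihood
>
> **Input:** episodes $(u^i,y^i)_{i\le N}$ and parameters $K,\theta$.
>
> **Output:** $S=\min_{Q\in\mathcal Q}\frac{-1}{NH}\sum_i\log Q(y^i\|u^i)$.

### C. Planted Particle Filter

The second algorithm is a conditional particle filter [10] whose reference path is the simulator's own hidden trajectory, as in [11], [12]. It evaluates no densities.

> **Algorithm 2** Planted Particle Filter
>
> **Input:** particle count $K$. The main checkpoint is $s_1$, and the list $B_1$ contains only $s_1$.
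>
> **For** $t=1,\dots,H$ **do**:
> 1. Draw $u_t\sim\pi(\cdot\mid h_t)$. Advance the main checkpoint and call its output $y_t$.
> 2. Independently $K-1$ times, choose a uniform member of $B_t$ and apply $u_t$.
> 3. Among the $K$ new checkpoints, including the main one, put those with output $y_t$ in $B_{t+1}$.
>
> **Output:** $S=\frac1H\sum_t\log(K/|B_{t+1}|)$.

## III. Policy Search using Approximate Information States

Policy search over $\mathcal I_t$ seeks a stationary point within a restricted class of policies. An audit can ask whether the policy remains stationary when the full history is allowed.

Let the return be a given $[0,1]$-valued function of the actions and outputs. Let $\Gamma_t$ be the largest increase in expected return obtainable by replacing the decision rule of $\pi$ at time $t$ alone with an arbitrary function of $h_t$. The sum $\sum_t\Gamma_t$ is the policy advantage of [20], maximized over history-dependent policies. It vanishes exactly at first-order stationary points of that class.

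Throughout, implicit constants depend only on $\varepsilon$, $\xi$, $|\mathcal U|$ and $Y$.

**Theorem 1** (Value of the history). *Fix $\varepsilon\in(0,1/5]$, and consider estimating $\Gamma_t$ within $\pm\varepsilon$ with probability $2/3$ for a given $t$.*

*(i) Under Assumption 2, cost $O(Hn)$ suffices with saved-state access.*

*(ii) Let $|\mathcal U|\ge2$. Already for $n$-state POMDPs with $H=O(\log n)$, the worst-case cost is $\Omega(n/\log^5n)$ with saved states. It is $\Omega(n^2/\log^4n)$ with trajectories, even if the auditor chooses the actions.*

Part (i) uses rollouts from the particles of Algorithm 2. Part (ii) uses the Guessing task of Sec. V.

## IV. Sample Complexity Analysis

We first bound the approximation error of each algorithm, and then state the cost of an audit.

**Theorem 2** (Sparsification). *Let $P$ have $n$ states. Put $\Lambda=\log(nY/\theta)$, and let $1<a\le\Lambda$ and $K\ge2e^a/\theta^3$. Form $Q$ in (1) by drawing all list entries independently from the corresponding laws $P_t(\cdot\mid s,u)$. Then for every $u$ and $y$,*

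$$\mathbb E\big[-\log Q(y\|u)\big]\le\frac{\Lambda-1}{a-1}\big(-\log P(y\|u)\big)+6\theta\Lambda H.\tag{2}$$

A list of $K$ samples can reproduce a change of measure of about $\log K$ nats, as in importance sampling [21]. A larger change is handled by the uniform jump, at a price of about $\log n$. The proof shows that these changes, summed along the hidden path, equal $-\log P(y\|u)$. This limits the number of jumps.

**Theorem 3** (Planted filter). *Let Assumption 2 hold and put $D=nY^2$. For every policy and horizon, the output of Algorithm 2 satisfies*

$$0\le\mathcal L^\star-\mathbb ES\le D/K.\tag{3}$$

*Moreover, for every integer $T\ge1$ with $2T<K\le T^2D$,*

$$\mathcal L^\star\le\frac{\log(3TD)}{\log(K/(2T))}\,\mathbb ES+\frac{\log(3TD)}T.\tag{4}$$

Inequality (4) covers the regime $K\ll n$, in which the particles may repeatedly collapse onto the true state. The proof splits time into segments. On a typical segment the filter pays about $\log K$ in loss, while the planted particle reveals at most about $\log(n/K)$ nats about the future.

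**Theorem 4** (Cost of an audit). *Fix $\varepsilon\in(0,1)$, the alphabets, and $\xi\in(0,1/Y]$. There are constants $c,C>0$ such that, for all large $n$,*

$$\frac{c\,n^{2-\varepsilon}}{\log^6n}\le N_{\rm traj}(n,\varepsilon)\le C\,n^{2-\varepsilon}\log^{20}n,\tag{5}$$

$$\frac{c\,n^{1-\varepsilon}}{\log^6n}\le N_{\rm save}(n,\varepsilon)\le C\,n^{1-\varepsilon}\log^{15}n.\tag{6}$$

*The upper bound in (6) holds for every POMDP satisfying Assumption 2. The lower bounds hold with $H=O(\log^2n)$, a constant embedding and the uniform predictor, even if the auditor sees the hidden states.*

For the uniform predictor, $\rho=1-\mathcal L^\star/\log Y$. Theorem 4 therefore also gives the worst-case number of episodes needed to locate the per-symbol entropy of an $n$-state hidden Markov model in an interval of length $\varepsilon\log Y$.

The lower bounds combine moment matching [7], [8] with row-by-row simulation of a Markov chain [9]. The lower-bound exponent in (6) is essentially that of [7]. The main new point is that arbitrary hidden dynamics are no harder to audit than these fully observed examples.

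## V. Hard Instances

Two tasks give the lower bounds. Let $m=Y^d$, identify $[m]$ with the words in $\mathcal Y^d$, and let $M$ be an unknown $m\times m$ stochastic matrix. A *block* takes $d+1$ steps. Its first step draws a word, stores it in the hidden state, and outputs a fixed symbol. The remaining steps output the letters of the word.

**Spelling.** There are $d$ blocks, and actions have no effect. The first word $j_1$ is uniform, and $j_{b+1}\sim M(j_b,\cdot)$. The task has $m$ states and horizon $d(d+1)$. Each output is determined by the time and the current hidden state. Extra one-step outputs from that state therefore carry no information.

**Guessing.** The first block spells a uniform word $i$. The second draws a hidden fair bit. It spells a uniform word if the bit is $0$, and a word drawn from $M(i,\cdot)$ if the bit is $1$. The last action guesses the bit, and the last output gives return one for a correct guess and zero otherwise. The task has $2m$ states and horizon $2d+3$.

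Either task becomes time-homogeneous when a clock is added to the state. This changes only logarithmic factors.

## VI. Conclusion

We have determined, up to logarithms, the cost of verifying a given information state in on-policy log-loss for finite POMDPs. With saved states, a particle filter attains this cost and needs no model fitting.

The audit concerns one policy at a time, and the alphabets are finite. Algorithm 1 is an exhaustive search, so (5) is a bound on samples and not on running time. We leave open the sharp trajectory cost under Assumption 2 alone, and the cost of testing the exact hypothesis $\rho=0$.

---

**SUPPLEMENTARY MATERIAL**

## VII. Definitions

**Definition 3** (Backward likelihood). Given a trajectory $(u,y)$ and $t\le e\le H+1$, let $b_t^e(s)$ be the probability that the actions $u_t,\dots,u_{e-1}$, applied from state $s$ at time $t$, produce $y_t,\dots,y_{e-1}$. Thus $b_e^e=1$. We write $b_t=b_t^{H+1}$.

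**Definition 4** (Particle quantities). In Algorithm 2, let $\Xi_t$ be the list of the $K$ state–output pairs generated at time $t$, in uniformly random order. Let $\mathcal G_t=\sigma(\Xi_j,y_j:j<t)$. This $\sigma$-field records the particles' hidden states but not which particle is the main one. With $\nu_t$ the empirical law of $B_t$, put

$$p_{t,e}=\int b_t^e\,d\nu_t,\qquad \hat p_{t,e}=\prod_{j=t}^{e-1}\frac{|B_{j+1}|}{K}.$$

## VIII. Proofs of Main Results

### Proof of Theorem 2

Fix $(u,y)$ with $P(y\|u)>0$; otherwise there is nothing to prove. We construct a chain on hidden states that depends on the lists and whose law, averaged over the lists, is the true posterior.

*One transition.* Fix $t$ and $s$ with $b_t(s)>0$. Abbreviate $P(z)=P_t(z,y_t\mid s,u_t)$, and similarly $\hat P(z)$ and $Q(z)$. Put

$$w(z)=\frac{b_{t+1}(z)}{b_t(s)},\qquad P^*(z)=P(z)w(z),\qquad \kappa_t(s)=\sum_zP^*(z)\log w(z).$$

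Then $P^*$ is the posterior transition law. All sums below are over its support.

Call $z$ *light* if $w(z)\le e^a$, and let $p$ be the $P^*$-mass of the other states. Using $\log w\ge1-1/w$ on light states and $\sum_zP(z)\le1$ gives

$$\kappa_t(s)\ge pa+(1-p)-1=p(a-1).\tag{7}$$

Let $Z=\sum_{z\text{ light}}\hat P(z)w(z)$. This is an average of $K$ independent variables in $[0,e^a]$ with mean $1-p$, so $\operatorname{Var}Z\le e^a/K$. On $\{Z>1+\theta\}$ we have $Z\le2(Z-\mathbb EZ)^2/\theta^2$. Hence $\mathbb E[Z;Z>1+\theta]\le\theta$.

Define the subprobability vector

$$r(z)=\frac{\hat P(z)w(z)}{1+\theta}\,\mathbf 1\{z\text{ light},\ Z\le1+\theta\},\qquad \bar r=\mathbb Er.$$

The vector $\delta=P^*-\bar r$ is nonnegative and nonzero. Its mass is $|\delta|=p+p'$, where its mass $p'$ on light states is at most $2\theta$. Complete $r$ to the probability vector

$$R=r+(1-|r|)\,\delta/|\delta|.$$

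Then $\mathbb ER=P^*$. Apply the log-sum inequality to the two terms of $R$ and the two terms of (1). Since $-\log(1-\theta^2)\le\theta$, we obtain

$$\mathbb E\sum_zR(z)\log\frac{R(z)}{Q(z)}\le\sum_z\bar r(z)\log w(z)+\theta+(p+p')\Lambda.$$

On light states, use $\log(1/w)\le\log(1/\theta)+\theta/w$ and $\delta/w\le P$. On the others, use $\log w>a$. This gives

$$\sum_z\bar r\log w=\kappa_t(s)-\sum_z\delta\log w\le\kappa_t(s)-pa+p'\Lambda+\theta.$$

Combining the last two displays with (7),

$$\mathbb E\sum_zR\log\frac RQ\le\kappa_t(s)+p(\Lambda-a)+6\theta\Lambda\le\frac{\Lambda-1}{a-1}\kappa_t(s)+6\theta\Lambda.\tag{8}$$

*The whole path.* For fixed lists, run a chain $(z_t)$ from $s_1$ with the kernels $R$. It visits only states with $b_t(z_t)>0$. By Jensen's inequality,

$$-\log Q(y\|u)\le\mathbb E_R\sum_t\log\frac{R_t(z_{t+1}\mid z_t)}{Q_t(z_{t+1},y_t\mid z_t,u_t)}.$$

The lists at time $t$ are independent of $z_t$. After averaging over the lists, the chain therefore has kernels $P^*$, and (8) applies to each term. Along every path of this chain, the logarithms of $w$ telescope:

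$$\sum_t\log\frac{b_{t+1}(z_{t+1})}{b_t(z_t)}=-\log P(y\|u).$$

Thus $\sum_t\mathbb E\kappa_t(z_t)=-\log P(y\|u)$, and (2) follows. □

### Proof of Theorem 3

Both $\mathcal L^\star$ and $\mathbb ES$ are averages over the policy's random seed. We may therefore fix the seed, so that $u_t$ is a function of $y_{<t}$.

**Lemma 1.** *(a) Given $\mathcal G_t$, the main state has law $\nu_t$. The entries of $\Xi_t$ are independent with law $\int P_t(\cdot\mid s,u_t)\nu_t(ds)$, and the position of the main pair is uniform and independent of them. In particular, $p_{t,e}$ is the conditional probability of $y_t,\dots,y_{e-1}$ given $\mathcal G_t$.*

*(b) Let $\tau\le t\le e$, and let $c_j\ge\sup_sb_{j+1}^e(s)$ be functions of $y_{<e}$. Then*

$$\mathbb E[\hat p_{\tau,t}\,p_{t,e}\mid\mathcal G_\tau,y_{<e}]\le p_{\tau,e}+\frac1K\sum_{j=\tau}^{t-1}c_j\,\mathbb E[\hat p_{\tau,j}\mid\mathcal G_\tau,y_{<e}].\tag{9}$$

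*Proof.* (a) The claim about the main state holds at $t=1$. If it holds at $t$, the main pair has the same conditional law as the other $K-1$ pairs and is independent of them. After shuffling, its position is uniform and independent of the list. Conditioning further on $y_t$ makes it uniform among the pairs with that output. This is the claim at $t+1$.

(b) Fix $\mathcal G_j$ and a value of $y_{<e}$. The function $\varphi(s',y')=\mathbf 1\{y'=y_j\}b_{j+1}^e(s')$ takes values in $[0,c_j]$ and has mean $p_{j,e}$ under the law in (a). Its average over $\Xi_j$ is

$$\bar\varphi=\hat p_{j,j+1}\,p_{j+1,e}.$$

By (a), this is the probability of $y_j,\dots,y_{e-1}$ given $(\mathcal G_j,\Xi_j)$. By Bayes' rule, conditioning on these outputs reweights the product law of $\Xi_j$ by $\bar\varphi/p_{j,e}$. Under the product law, $\bar\varphi$ has second moment at most $p_{j,e}^2+c_jp_{j,e}/K$. Hence

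$$\mathbb E[\hat p_{j,j+1}\,p_{j+1,e}\mid\mathcal G_j,y_{<e}]\le p_{j,e}+c_j/K.$$

Multiply by $\hat p_{\tau,j}$, take conditional expectations, and sum over $j$. □

We use (9) in two ways. First, $e=t$ and $c_j=1$ give

$$\mathbb E[\hat p_{\tau,t}\mid\mathcal G_\tau,y_{<t}]\le p_{\tau,t}+\frac{t-\tau}K.\tag{10}$$

Second, take $e=H+1$ and write $V_t=p_{t,H+1}$. Set $c_j=\int b_{j+2}\,d\lambda_{j+1}$ for $j\le H-2$, and $c_j=1$ for the last two times. These choices are admissible by Assumption 2. For fixed earlier outputs, $b_{j+2}(s)$ sums to one over $y_{j+2},\dots,y_H$. Thus, for every $y_{<j}$,

$$\sum_{y_j,\dots,y_H}c_j\le D.\tag{11}$$

*Proof of (3).* Put $W_{\tau,t}=\hat p_{\tau,t}V_t/V_\tau$. These ratios multiply over consecutive intervals, and $W_{1,H+1}=e^{-HS}/P(y\|u)$. By Lemma 1(a), $|B_{t+1}|/K$ is the conditional probability of $y_t$ given $(\mathcal G_t,\Xi_t)$. With $I$ denoting mutual information, it follows that

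$$H(\mathcal L^\star-\mathbb ES)=\mathbb E\log W_{1,H+1}=\sum_tI(y_t;\mathcal G_t,\Xi_t\mid y_{<t})\ge0.\tag{12}$$

By (9) and (11),

$$\mathbb EW_{t,t+1}\le1+\frac1K\mathbb E\frac{c_t}{V_t}\le1+\frac DK.$$

Jensen's inequality now gives (3).

*Proof of (4).* Partition time into segments, beginning at time $1$. A segment that begins at $\tau$ ends at the first $\sigma>\tau$ for which

$$p_{\tau,\sigma}\le T/K,\qquad\text{or}\qquad \sigma=\tau+T,\qquad\text{or}\qquad \sigma=H+1.$$

The next segment begins at $\sigma$. Call a segment *full* if the first condition holds. The endpoints are stopping times of $(\mathcal G_t)$. Given $\mathcal G_\tau$, the outputs $y_{<t}$ determine whether $\sigma=t$ and, if so, whether the segment is full. At most $H/T+1$ segments are not full.

On a full segment, (10) and Jensen's inequality show that the loss $-\log\hat p_{\tau,\sigma}$ has conditional mean at least $\log(K/(2T))$. The loss on every other segment is nonnegative. Therefore

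$$\mathbb E[\text{number of segments}]\le\frac{H\,\mathbb ES}{\log(K/(2T))}+\frac HT+1.\tag{13}$$

Next we bound the contribution of one segment to (12). For $\tau\le j\le\min(\tau+T-1,H)$, put

$$\alpha_j=\mathbf 1\{j<\sigma\}\frac{\mathbb E[\hat p_{\tau,j}\mid\mathcal G_\tau,y]}{p_{\tau,j}},\qquad \gamma_j=\frac{c_j\,p_{\tau,j}}{V_\tau}.$$

On $\{j<\sigma\}$ we have $p_{\tau,j}>T/K$, so (10) gives $\mathbb E[\alpha_j\mid\mathcal G_\tau]\le2$. The ratio $V_\tau/p_{\tau,j}$ is the probability of $y_j,\dots,y_H$ given $(\mathcal G_\tau,y_{<j})$, so (11) gives $\mathbb E[\gamma_j\mid\mathcal G_\tau]\le D$.

The time $\sigma$ is fixed given $(\mathcal G_\tau,y)$. Thus (9) yields

$$\mathbb E[W_{\tau,\sigma}\mid\mathcal G_\tau,y]\le1+\frac1K\sum_j\alpha_j\gamma_j\le1+\frac1K\Big(\sum_j\alpha_j\Big)\Big(\sum_j\gamma_j\Big).$$

Now use $\log(1+x)\le2\log(1+\sqrt x)$, Jensen's inequality and Cauchy–Schwarz:

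$$\mathbb E[\log W_{\tau,\sigma}\mid\mathcal G_\tau]\le2\log\Big(1+\sqrt{2T^2D/K}\Big)\le g:=\log\frac{6T^2D}K.$$

The last step uses $K\le T^2D$. Summing over segments and applying (12) and (13),

$$\mathcal L^\star-\mathbb ES\le g\Big(\frac{\mathbb ES}{\log(K/(2T))}+\frac1T+\frac1H\Big).$$

To remove $1/H$, apply this bound to a concatenation of independent episodes, in which the first transition of each episode ignores the current state. Assumption 2, $\mathcal L^\star$ and $\mathbb ES$ are unchanged, and the horizon is arbitrarily large. Since $g+\log(K/(2T))=\log(3TD)$, inequality (4) follows. □

### Proof of Theorem 4: upper bounds

Put $\ell=\log n$, $\eta=\ell^{-2}$ and $\beta'=1-\varepsilon+1/\ell$. Take $n$ large, so that $\beta'<1$. In each access model we construct a statistic $U\ge0$ such that, with probability $1-o(1)$,

$$\beta'U-2\eta\le\mathcal L^\star\le U.\tag{14}$$

*Trajectories.* Run Algorithm 1 with

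$$\theta=\ell^{-4},\qquad a=1+\beta'(\Lambda-1),\qquad K=\lceil2e^a/\theta^3\rceil,\qquad N=\lceil n|\mathcal U|K\ell^4\rceil.$$

Then $N=O(n^{2-\varepsilon}\ell^{20})$. Averaging (2) over trajectories shows that some fixed $Q\in\mathcal Q$ has risk at most $\mathcal L^\star/\beta'+O(\ell^{-3})$. Its average loss on any episode lies in $[0,\Lambda]$. By Chebyshev's inequality, $S\le\mathcal L^\star/\beta'+\eta$ with probability $1-o(1)$.

For the reverse bound we use the standard compression argument [22]. For each $Q$, the ratio $\prod_iQ(y^i\|u^i)/P(y^i\|u^i)$ has mean at most one. With probability at least $1-1/n$, all these ratios are at most $n|\mathcal Q|$. In that event

$$S\ge-\frac1{NH}\sum_i\log P(y^i\|u^i)-O(\ell^{-3}).$$

Given the policy's seed, $P(y\|u)$ is a probability mass function on $Y^H$ strings. Hence

$$\mathbb P\big(-\log P(y\|u)>H\log Y+x\big)\le e^{-x}.$$

So $-\frac1H\log P(y\|u)$ has bounded variance, and $S\ge\mathcal L^\star-\eta$ with probability $1-o(1)$. Thus $U=S+\eta$ satisfies (14).

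*Saved states.* Put $T=\lceil\ell^4\rceil$ and $K=\lceil2T(3TD)^{\beta'}\rceil$. For large $n$ we have $2T<K\le T^2D$. Let $\bar S$ be the average of $\lceil\ell^7\rceil$ runs of Algorithm 2. The cost is $O(n^{1-\varepsilon}\ell^{15})$.

Each output lies in $[0,\log K]$. By Theorem 3 and Chebyshev's inequality,

$$\beta'\mathcal L^\star-\eta\le\bar S\le\mathcal L^\star+\eta$$

with probability $1-o(1)$. Thus $U=(\bar S+\eta)/\beta'$ satisfies (14).

*The interval.* Let $\hat{\mathcal L}\ge\xi$ be the empirical risk of the given predictor on $\lceil\ell^5\rceil$ further episodes. With probability $1-o(1)$, $|\hat{\mathcal L}-\mathcal L|\le\eta$. Since $\mathcal L^\star\le\mathcal L$, we may then replace $U$ by $\min(U,\hat{\mathcal L}+\eta)$ without losing (14). It follows that

$$\frac{\beta'U-2\eta}{\hat{\mathcal L}+\eta}\le1-\rho\le\frac U{\hat{\mathcal L}-\eta}.$$

This interval has length at most $1-\beta'+6\eta/\xi$, which is at most $\varepsilon$ for large $n$. □

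### Proof of Theorem 4: lower bounds

**Lemma 2.** *Fix $\beta\in(0,1]$. Let $m\to\infty$, $\mu=\log m$ and $k=\lfloor m^\beta/(8\mu^4)\rfloor$. There are random $m\times m$ stochastic matrices $M_0,M_1$ such that, with probability $1-o(1)$:*

*(a) every column sum of either matrix is at most $1+3/\mu^2$;*

*(b) every row of $M_0$ has entropy at least $\mu-9$ and is within $9/\mu$ of uniform in total variation;*

*(c) every row of $M_1$ has at most $2m^\beta/\mu$ nonzero entries.*

*Moreover, form a table by drawing the matrix and then taking $k$ independent samples from each row. The two laws of the table have total variation distance $o(1)$.*

*Proof.* Let $J=\lceil\mu\rceil$ and $z_i=\mu i^2$ for $1\le i\le J$. Lagrange interpolation at $1,z_1,\dots,z_J$ gives weights such that

$$\psi(0)=\omega_*\psi(1)+\sum_i\omega_i\psi(z_i)$$

for every polynomial $\psi$ of degree at most $J$. Here $\omega_*=\prod_iz_i/(z_i-1)>0$, and

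$$|\omega_i|=\frac1{z_i-1}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{z_i-1}\cdot\frac{2(J!)^2}{(J-i)!\,(J+i)!}\le\frac4{\mu i^2}.$$

So $\sum_i|\omega_i|\le7/\mu$. Move the negative terms to the left side and normalize. This gives two probability measures with equal moments through degree $J$. The first has mass at least $1-7/\mu$ at zero, and the second is supported on $[1,\mu J^2]$.

Let $\zeta_0,\zeta_1$ be their images under $z\mapsto1/m+\mu m^{-\beta}z$. Both are supported on $[1/m,\bar x]$, where $\bar x=2\mu^4m^{-\beta}$. Under hypothesis $v\in\{0,1\}$, let $X$ equal $x>0$ with probability $\zeta_v(\{x\})/(mx)$, and equal zero otherwise. Then $\mathbb EX=1/m$, and the moments of $X$ agree through degree $J+1$.

Take independent copies $X_{ij}$ and normalize the rows to obtain $M_v$, making any zero row uniform. A sum of independent variables in $[0,\bar x]$ whose mean is at most one deviates from that mean by more than $\mu^{-2}$ with probability at most $2\exp(-1/(3\mu^4\bar x))$. With probability $1-o(1)$, therefore:

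- all row and column sums of $(X_{ij})$ lie in $1\pm\mu^{-2}$;
- under hypothesis $0$, the entries equal to $1/m$ have total at least $1-8/\mu$ in every row.

The first fact gives (a), and the two together give (b). Under hypothesis $1$ every nonzero entry is at least $\mu m^{-\beta}$, which gives (c).

For the last claim, draw independent counts $N_{ij}\sim\mathrm{Poisson}(X_{ij}/\bar x)$. Expanding the exponential,

$$\mathbb P(N_{ij}=a)=\sum_{b\ge0}\frac{(-1)^b\,\mathbb E(X/\bar x)^{a+b}}{a!\,b!}.$$

The $\ell_1$ distance between the two laws of one count is thus at most $\sum_{r>J}2^r/r!=o(m^{-2})$. Hence the two laws of the whole array are $o(1)$ apart.

With probability $1-o(1)$, every row total has conditional mean at least $2k$ and is at least $k$. In each row $i$, list each $j$ with multiplicity $N_{ij}$, shuffle, and keep the first $k$ entries. Given $(X_{ij})$ and the row totals, these are independent samples from $M_v(i,\cdot)$. This produces the table from the counts, up to an event of probability $o(1)$. □

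Take the Spelling task with the largest $m=Y^d\le n$, the uniform predictor, and $\beta=1-\varepsilon$. Then $H\mathcal L=(d+1)\mu$, while $H\mathcal L^\star$ is the entropy of $(j_1,\dots,j_d)$. By Lemma 2(b), under $M_0$,

$$1-\rho\ge\frac{d(\mu-9)}{(d+1)\mu}=1-O(1/\mu).$$

By Lemma 2(c), under $M_1$,

$$1-\rho\le\frac{\mu+(d-1)(\beta\mu-\log(\mu/2))}{(d+1)\mu}\le\beta-\frac{\log\mu}\mu+O(1/\mu).$$

For large $n$ these two ranges are more than $\varepsilon$ apart. An audit therefore distinguishes the hypotheses with error at most $1/3+o(1)$ under each. This is impossible if its data can be generated from the table of Lemma 2 with probability $1-o(1)$.

With saved states, each simulator step uses at most one table entry. Any $k$ steps can therefore be generated from the table. The cost must exceed $k/H=\Omega(n^{1-\varepsilon}/\log^6n)$.

With trajectories, Lemma 2(a) gives $\mathbb P(j_b=i\mid M)\le(1+3/\mu^2)^d/m\le2/m$ for all $b$ and $i$. An episode thus uses row $i$ with probability at most $2d/m$, and uses it at most $d$ times. Suppose $N\le mk/(4d^2)$. By Chernoff's inequality, the probability that some row is used in more than $k/d$ episodes is at most $me^{-k/(6d)}=o(1)$. So the table suffices, and the cost must exceed $mk/(4d^2)=\Omega(n^{2-\varepsilon}/\log^6n)$.

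Both simulations also produce the hidden states, so the bounds persist if these are displayed. □

### Proof of Theorem 1

(i) Let $q_u(s,h)$ be the expected return from hidden state $s$ and history $h$ at time $t$, when the agent takes $u$ and then follows $\pi$. Put $\bar q_u(h)=\mathbb E[q_u(s_t,h)\mid h_t=h]$. Then $\Gamma_t$ equals $\mathbb E\max_u\bar q_u(h_t)$ minus the expected return of $\pi$. The latter is estimated from $O(1)$ episodes.

Run Algorithm 2 until $B_t$ is formed, and put $\hat q_u=\int q_u(s,h_t)\,\nu_t(ds)$. For the analysis, fix $u$ and the seed of the first $t-1$ decisions. Consider the system of horizon $t$ whose last output is a bit $Z$ with conditional mean $q_u(s_t,h_t)$.

The proofs of (3) and (12) apply to this system. Its last kernel depends on the history, but those proofs use only that it is a conditional law given $(s_t,h_t)$. Since every term in (12) is nonnegative,

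$$\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\hat q_u)\,\|\,\mathrm{Ber}(\bar q_u(h_t))\big)=I(Z;\mathcal G_t\mid y_{<t})\le HD/K.$$

By Pinsker's inequality,

$$\mathbb E\max_u|\hat q_u-\bar q_u(h_t)|\le|\mathcal U|\sqrt{HD/(2K)}.$$

This is at most $\varepsilon/4$ for some $K=O(Hn)$. Estimate each $\hat q_u$ by $O(1)$ rollouts from uniform members of $B_t$, so that the expected maximum error is at most $\varepsilon/4$. Averaging the largest estimate over $O(1)$ independent runs proves (i).

(ii) Take the Guessing task with the largest $m=Y^d\le n/2$, and let $\pi$ guess by a fair coin. Then

$$\Gamma_H=\frac1{2m}\sum_id_{TV}\big(M(i,\cdot),\mathrm{Unif}[m]\big).$$

Apply Lemma 2 with $\beta=1$. With probability $1-o(1)$, we have $\Gamma_H\le5/\mu$ under $M_0$ and $\Gamma_H\ge1/2-1/\mu$ under $M_1$. An estimate within $\pm1/5$ distinguishes the two.

The table generates any $k$ steps with saved states, so that cost exceeds $k/H=\Omega(n/\log^5n)$. An episode uses at most one sample, from a uniformly random row, whatever the actions are. By Chernoff's inequality the table generates $\lfloor mk/2\rfloor$ episodes with probability $1-o(1)$. The trajectory cost is therefore $\Omega(n^2/\log^4n)$. □
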